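# Limits of Non-Parametric Anisotropy Estimation for Gaussian Random Fields Sampled on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric methods aim to recover the geometric anisotropy of a random field without knowing the radial profile of its covariance. We show that gridded data cannot in general achieve this, even on an infinite grid. Consider a stationary planar Gaussian field whose spectral density is locally bounded away from zero and whose correlations decay sufficiently fast, such as a Matérn field. For every grid step and every true anisotropy, including isotropy, most nearby anisotropies produce exactly the same law on the grid when combined with a suitable profile.

For profiles that are valid in three dimensions, observed on a grid of dimension $d=2$ or $3$, we determine when this ambiguity occurs and how large it is. With correlations decaying regularly like $r^{-\alpha}$, and for almost every true anisotropy, the indistinguishable anisotropies have positive measure exactly when $\alpha>2d$. For Matérn smoothness $\nu$, small grid step $h$ and almost every true anisotropy, their diameter is $h^{2\nu+2d}$ up to logarithms.

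Assuming a monotone profile restores identifiability, but only at a logarithmic rate. For a planar Matérn field observed at $N$ nodes with a fixed step, optimal confidence regions over monotone profiles with bounded variance and aspect ratio have diameter of order $(\log N)^{-2}$ at isotropy. At almost every anisotropy the order is $(\log N)^{-4}$, up to iterated logarithms.

## 1. Introduction

A spatial random field has *geometric anisotropy* if the contours of its covariance function are homothetic ellipses. The covariance then has two ingredients: the shape of the ellipses, and a radial profile. In many applications the shape is of interest and the profile is a nuisance. It is therefore natural to seek estimates, confidence regions and isotropy tests that are valid whatever the profile.

Chorti and Hristopulos (2008) estimate the shape from the covariance matrix of the gradient. Petrakis and Hristopulos (2012) derive a profile-free approximation to the sampling distribution of this estimate, which gives regions of width $N^{-1/2}$ for $N$ sites. Their calculation assumes exact derivatives, and they list the finite grid step among the sources of bias. Other isotropy tests compare statistics at lattice lags of equal length (Guan, Sherman and Calvin, 2004; Gierse and Fried, 2026). Weller and Hoeting (2016) review the area. Positive results are also available when the grid step tends to zero within specified covariance families (Anderes, 2010), and when level sets are observed (Azaïs, Dalmao and De Castro, 2025).

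To our knowledge, a prior question has not been answered: *if the profile is unknown, do gridded data determine the anisotropy at all?* Aliasing is known to destroy the identifiability of a general spectrum (Shapiro and Silverman, 1960; Hansen and Sargent, 1983). Geometric anisotropy might seem to escape this problem. It has only two parameters in the plane, and the grid supplies lags in a dense set of directions.

We prove that the answer is negative for the standard Matérn and Gaussian models, at every grid step (Theorem 2). Thus no method can remove the bias due to the grid for all profiles. We then determine what can be learned. For profiles valid in three dimensions, we find the critical decay of correlations (Theorem 3) and the resolution of a fine grid (Theorem 4). For monotone planar profiles, we find the optimal size of confidence regions at the Matérn and Gaussian models (Theorem 5). These sharp results hold at almost every anisotropy, and Theorems 4 and 5 also treat isotropy, which behaves differently. For unrestricted planar profiles, the bounds in Theorems 3 and 4 do not match.

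The mechanism is as follows. In a generic elliptical metric all lattice lags have different lengths, apart from sign. The profile can therefore be corrected at each lag separately. We show that positive definiteness can be restored by a further change, confined to distances below the grid step. The cost is governed by the gaps between the values of a quadratic form, which have been studied as gaps in the spectra of flat tori (Sarnak, 1997; Blomer, Bourgain, Radziwiłł and Rudnick, 2017; Blomer and Radziwiłł, 2021).

Section 2 fixes the notation. Section 3 constructs indistinguishable fields, and Section 4 measures the resulting ambiguity. Section 5 treats confidence regions and isotropy tests. Section 6 specializes the results to common models, and Section 7 discusses them. The technical lemmas are proved in the Appendices.

## 2. Preliminaries

Let $X$ be a stationary Gaussian random field on $\mathbb R^d$, $d\in\{2,3\}$, with covariance
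$$\operatorname{Cov}(X(s),X(s+x))=\varphi(|x|_M),\qquad |x|_M=(x^tMx)^{1/2}.$$
We call $\varphi$ the *profile*. The *anisotropy matrix* $M$ belongs to the set $\mathcal M$ of positive definite matrices of trace $d$. This normalization loses nothing, since a scale factor can be absorbed in $\varphi$. We equip $\mathcal M$ with the Frobenius norm and with Lebesgue measure. For $d=2$, $M$ encodes the aspect ratio $R$ and the orientation angle, and $\|M-I\|=\sqrt2\,|R^2-1|/(R^2+1)$.

For $d\le D\le3$, let $\Phi_D$ be the class of continuous profiles such that $\varphi(|x|)$ is positive definite on $\mathbb R^D$. Thus $\Phi_2$ contains all planar profiles. The smaller class $\Phi_3$ describes three-dimensional fields and their planar sections. We write
$$\kappa=(D-1)/2 .$$

**Theorem 1 (Schoenberg, 1938).** *A profile $\psi$ belongs to $\Phi_D$ if and only if $\psi(r)=\int_{[0,\infty)}\Omega_D(kr)\,F(dk)$ for a finite positive measure $F$. Here $\Omega_2=J_0$ and $\Omega_3(t)=\sin t/t$.*

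We have $|\Omega_D(t)|\le\min(1,t^{-\kappa})$ and $|\Omega_D'(t)|\le Ct^{-\kappa}$. For $\lambda\in[1/2,2]$ it follows that $|\Omega_D(\lambda t)-\Omega_D(t)|\le C\min(t^{1-\kappa}|\lambda-1|,t^{-\kappa})\le C|\lambda-1|^\kappa$. For other $\lambda$ the last bound is trivial. Hence every $\psi\in\Phi_D$ satisfies
$$|\psi(\lambda r)-\psi(r)|\le C\,\psi(0)\,|\lambda-1|^\kappa\qquad(r,\lambda\ge0).\tag{1}$$

The field is observed on the grid $h\mathbb Z^d$. We call $(\psi,M')$ a *twin* of $(\varphi,M)$ if
$$\psi(h|n|_{M'})=\varphi(h|n|_M)\quad\text{for all }n\in\mathbb Z^d .$$
Twin Gaussian fields with equal means have the same law on the whole grid. The *identified set* is
$$\mathcal I_D=\mathcal I_D(\varphi,M,h)=\{M'\in\mathcal M:\ (\psi,M')\text{ is a twin for some }\psi\in\Phi_D\}.$$

We identify a profile $e$ with the radial function $e(|x|)$ on $\mathbb R^D$, and write $e(|x|)=\int \mathrm e^{ik\cdot x}\tilde e(k)\,dk$. We use two conditions on the true profile.

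- **(P)** $\varphi\in\Phi_D$ has a spectral density $f=\tilde\varphi$ that is bounded away from zero on every ball.
- **(D$_\alpha$)** $\varphi\in C^1(0,\infty)$ and $r|\varphi'(r)|\le C(1+r)^{-\alpha}$.

Under (P) the sampled field is ergodic. One realization on the infinite grid therefore determines all lattice covariances, and $\mathcal I_D$ is exactly what it reveals about $M$.

Throughout, $\mathcal K$ is a compact subset of $\mathcal M$ with the true $M$ in its interior. Positive constants $c,C$ may change from line to line and may depend on $\varphi$, $M$ and $\mathcal K$. They depend on $h$ only in Theorems 2, 3 and 5, where $h$ is fixed.

## 3. Non-identifiability of the Anisotropy Parameters

### 3.1 Permissible perturbations of a profile

For $\ell>0$ and a continuous, integrable radial function $e$, define
$$\|e\|_\ell=\ell^{-D}\sup_k|\tilde e(k)|+\sum_{j\ge1}(2^j/\ell)^D\sup_{|k|\ge2^{j-1}/\ell}|\tilde e(k)|.\tag{2}$$
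A perturbation that is small in this norm can be made permissible without changing the variance or the values at distances beyond $\ell$.

**Lemma 1 (Restoring positive definiteness).** *There are $k_0,a>0$ and a smooth radial function $\sigma$, depending only on $D$, with the following property. Assume (P), $e(0)=0$, and*
$$\|e\|_\ell\le a\,\eta(\ell),\qquad\text{where }\ \eta(\ell)=\ell^{-D}\inf_{|k|\le k_0/\ell}f(k).$$
*Then $\varphi+e+w\in\Phi_D$ for a continuous $w$ that vanishes at $0$ and on $[\ell,\infty)$. Moreover, $w(r)=W(r)-\lambda\sigma(r/\ell)$, where $W$ is nonincreasing and $0\le\lambda\le C\|e\|_\ell$. If $e$ is a Schwartz function, then $w$ is smooth on $\mathbb R^D$. If $e\to0$ in the Schwartz space, then so does $w$.*

**Lemma 2 (Cost of a ring).** *Let $\rho\ge2\ell$ and $0<g\le\ell^2/\rho$. Suppose that $e\in C^4$ is supported in $[\rho-g,\rho+g]$, with $|e^{(i)}|\le Bg^{-i}$ for $0\le i\le4$. Then $\|e\|_\ell\le CB(\rho/g)^\kappa$.*

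Both proofs are in Appendix A.

### 3.2 Gaps between lattice distances

For $n\in\mathbb Z^d\setminus\{0\}$ define the relative gap
$$\varepsilon_n(M)=\min\Big\{|n|^{-2},\ \min_{m\in\mathbb Z^d,\ m\ne\pm n}\Big|\frac{|m|_M}{|n|_M}-1\Big|\Big\}.$$
Gaps are values of a bilinear form, because
$$|v+u|_M^2-|v-u|_M^2=4u^tMv.\tag{3}$$
The extreme eigenvalues of $(uv^t+vu^t)/2$ differ by $|u||v|$. Hence the gradient of $M\mapsto u^tMv$ along $\mathcal M$ has norm between $|u||v|/\sqrt2$ and $|u||v|$.

**Lemma 3 (Small gaps are rare).** *Let $M'$ be uniformly distributed in a ball of radius $\delta\le1$ contained in $\mathcal K$. Then*
$$\mathbb P(\varepsilon_n(M')<\varepsilon)\le C\varepsilon|n|^d/\delta .$$
*Moreover, for almost every $M$ there is $c>0$ such that*
$$\varepsilon_n(M)\ge c|n|^{-2d}\log^{-2}(2+|n|)\quad\text{for all }n\ne0.\tag{4}$$

The proof is in Appendix B.

We also need small gaps that are sensitive to every direction of change in $M$. Call $(u,v)\in\mathbb Z^d\times\mathbb Z^d$ a *pair of size $T$* if $|u|$, $|v|$ and $|v\pm u|$ lie in $[cT,CT]$. We say that $M$ has *frames with gap $\tau=\tau(T)$* if, for every large $T$, there is a finite family of pairs of size $T$ such that:

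- every pair satisfies $c\tau\le T^{-2}u^tMv\le C\tau$;
- for every traceless symmetric $E$, some pair satisfies $u^tEv\le-cT^2\|E\|$.

The constants must not depend on $T$.

**Lemma 4 (Small gaps exist).**

*(a) Almost every $M$ has frames with gap $T^{-2d}\log^2T$.*

*(b) For almost every $M$ and every traceless symmetric $E\ne0$, there are pairs of arbitrarily large size $T$ with $|u^tMv|\le CT^{2-2d}$ and $|u^tEv|\ge cT^2$. The constants may depend on $E$.*

*(c) Every rational $M$ has frames with gap $0$. For $d=2$, the identity also has frames with gap $T^{-2}$.*

The proof is in Appendix C. For binary forms, gaps of the order in (a), up to a factor $T^\epsilon$, are known from Blomer et al. (2017) and Blomer and Radziwiłł (2021). We need in addition the signs, the directions, the logarithmic precision and the case $d=3$, so we give a direct second-moment argument.

### 3.3 Construction of twins

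Fix $\ell=c_{\mathcal K}h$ such that $2\ell\le h|n|_M$ for all $n\ne0$ and $M\in\mathcal K$. Fix also a smooth even function $\beta$ that is supported in $(-1,1)$, equals $1$ on $[-\frac12,\frac12]$, and is nonincreasing on $[0,\infty)$. Put
$$S_h(M')=\sum_{n\ne0}(1+h|n|)^{-\alpha}\,\varepsilon_n(M')^{-\kappa}.$$

**Lemma 5 (Criterion for a twin).** *Assume (P) and (D$_\alpha$). If $M'\in\mathcal K$ and $\|M'-M\|\,S_h(M')\le c\,\eta(\ell)$, then $M'\in\mathcal I_D$.*

*Proof.* We may assume $M'\neq M$, so that $S_h(M')<\infty$. Let
$$\rho_n=h|n|_{M'},\qquad g_n=c_1\varepsilon_n(M')\rho_n,\qquad t_n=\varphi(h|n|_M)-\varphi(\rho_n).$$
Since $\varepsilon_n\le|n|^{-2}$, we can fix $c_1\le1/8$ so that $g_n\rho_n\le\ell^2$ for all $n$. Take one $n$ from each pair $\pm n$ and define
$$e(r)=\sum_n t_n\,\beta\Big(\frac{r-\rho_n}{g_n}\Big).\tag{5}$$
The summands have disjoint supports in $(\ell,\infty)$, so $e(\rho_n)=t_n$.

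By (D$_\alpha$), $|t_n|\le C\|M'-M\|(1+h|n|)^{-\alpha}$. The series converges in $L^1(\mathbb R^D)$, because $g_n\rho_n^{D-1}\le\ell^D(\rho_n/g_n)^\kappa$. Lemma 2 gives $\|e\|_\ell\le C\|M'-M\|S_h(M')$. Lemma 1 now provides $\psi=\varphi+e+w\in\Phi_D$. It satisfies $\psi(0)=\varphi(0)$ and $\psi(\rho_n)=\varphi(h|n|_M)$. ∎

**Theorem 2 (Non-identifiability in the plane).** *Let $d=D=2$. Assume (P), and (D$_\alpha$) with $\alpha>3$. For every $h>0$, every $M\in\mathcal M$ and all small $\delta$, the set $\mathcal I_2$ contains all but a fraction $C\sqrt\delta$ of the ball of radius $\delta$ about $M$.*

*If (D$_\alpha$) holds for every $\alpha$, this remains true when we admit only twins for which $\psi-\varphi$ is a Schwartz function on $\mathbb R^2$.*

*Proof.* Let $M'$ be uniform in the ball. Integrating the tail bound of Lemma 3 gives $\mathbb E\,\varepsilon_n(M')^{-1/2}\le C|n|\delta^{-1/2}$. Since $\alpha>3$, we obtain $\mathbb E[\delta S_h(M')]\le C\sqrt\delta$. By Markov's inequality, the criterion of Lemma 5 fails with probability at most $C\sqrt\delta$.

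For the second statement, discard the null set where (4) fails for $M'$. Then $1/g_n$ grows at most polynomially, whereas $t_n$ decays faster than any power. Hence (5) is a Schwartz function, and so is $w$. ∎

Twins of the second kind have short-range correlations and the same mean-square differentiability as the true field. Theorem 2 has three consequences for data from any part of the grid.

1. No estimator of $M$ is consistent both at $(\varphi,M)$ and at all its twins.
2. Take $M=I$. Every isotropy test has, against the anisotropic twins, power exactly equal to its rejection probability under $(\varphi,I)$.
3. Suppose that a confidence region has coverage at least $p$ at every twin. By Fubini's theorem, its expected area under $(\varphi,M)$ is at least $cp$, whatever the sample size.

## 4. Size of the Identified Set

### 4.1 Critical decay of correlations

**Theorem 3 (Decay threshold).** *Assume (P) and (D$_\alpha$), and suppose that $-r\varphi'(r)\ge cr^{-\alpha}$ for large $r$. Fix $h>0$.*

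*(i) If $\alpha\le2d\kappa$, then $\mathcal I_D$ has measure zero for every $M$.*

*(ii) If $D=3$ and $\alpha>2d$, then for almost every $M$ the set $\mathcal I_3$ contains a measurable set of which $M$ is a density point.*

*In particular, for $D=3$ the threshold is exactly $\alpha=2d$.*

*Proof.* (i) By (1), $\mathcal I_D$ is contained in the relatively closed set $\mathcal J$ of those $M''$ for which
$$|\varphi(h|n|_M)-\varphi(h|m|_M)|\le C\varphi(0)\Big|\frac{|n|_{M''}}{|m|_{M''}}-1\Big|^\kappa\quad\text{for all }n,m\ne0.$$
We use a density argument in the manner of Cassels (1950). If $\mathcal J$ has positive measure, it has a density point $M'\ne M$ to which Lemma 4(b) applies. Take the pairs given there for $E=M-M'$, and set $n=v+u$ and $m=v-u$.

By (3), $|n|_M$ and $|m|_M$ differ by at least $cT$, so the left side above is at least $cT^{-\alpha}$. Every $M''\in\mathcal J$ near $M'$ therefore satisfies
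$$|u^tM''v|\ge cT^{2-\alpha/\kappa}\ge cT^{2-2d}.$$
Thus $\mathcal J$ locally avoids a slab of width $cT^{-2d}$ about the hyperplane $u^tM''v=0$. This hyperplane passes within $CT^{-2d}$ of $M'$. Hence $\mathcal J$ misses a fixed fraction of arbitrarily small balls about $M'$, which is a contradiction.

(ii) By Lemma 3, the integral over $\mathcal K$ of $\min(\varepsilon_n^{-1},|n|^{2d+1})$ is at most $C|n|^d\log(2+|n|)$. This is summable against $|n|^{-\alpha}$. By (4), at almost every matrix the truncation affects only finitely many terms, and these are finite. So $S_h<\infty$ almost everywhere.

Almost every $M$ is therefore a density point of $\{S_h\le j\}$ for some integer $j$. By Lemma 5, all points of this set that are close enough to $M$ belong to $\mathcal I_3$. ∎

### 4.2 Resolution of a fine grid

**Lemma 6 (Twins between the grid points).** *Suppose that $f(k)\le C(1+|k|)^{-2\nu-D}$ with $\nu>0$. Let $(\psi,M')$ be a twin, with $\psi\in\Phi_D$, $M'\in\mathcal K$ and $h\le1$. Put $\Delta(x)=\psi(|x|_{M'})-\varphi(|x|_M)$. If $|y|$ and $\lambda$ lie in a fixed compact subset of $(0,\infty)$, then*
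$$|\Delta(\lambda y)-\Delta(y)|\le Ch^{2\nu}|\lambda-1|^\kappa .$$

The proof is in Appendix D.

**Theorem 4 (Resolution).** *Suppose that $f(k)\asymp(1+|k|)^{-2\nu-D}$ with $\nu>0$, that (D$_\alpha$) holds with $\alpha>2d$, and that $\varphi'<0$ on $(0,\infty)$. Write $L=\log(1/h)$. The following hold for all $h$ below a threshold depending on $\varphi$ and $M$.*

*(i) If $D=3$, then for almost every $M$*
$$c\,h^{2\nu+2d}L^{-3}\le\operatorname{diam}\mathcal I_3\le C\,h^{2\nu+2d}L^2 .$$

*(ii) If $D=3$ and $M$ is rational, for example $M=I$, then $\mathcal I_3=\{M\}$.*

*(iii) If $D=d=2$ and $\nu\ge1$, then for almost every $M$*
$$c\,h^{2\nu+3}L^{-3}\le\operatorname{diam}\mathcal I_2\le C\,h^{2\nu+2}L .$$

*Proof. Lower bounds.* We first show that
$$\operatorname{vol}\{M'\in\mathcal K:S_h(M')>h^{-d(1+\kappa)}L^3\}\le CL^{-2}.\tag{6}$$
For $D=2$, Lemma 3 gives $\int_{\mathcal K}S_h\le Ch^{-3}$. For $D=3$, the same lemma shows that $\varepsilon_n\ge h|n|^{-2d-1}$ for all $n$, outside a set of measure $Ch$. The integral of $S_h$ over the rest of $\mathcal K$ is at most
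$$C\sum_{n\ne0}(1+h|n|)^{-\alpha}|n|^d(L+\log|n|)\le Ch^{-2d}L .$$
In both cases Markov's inequality gives (6).

Fix a traceless symmetric $E$ of norm one. Put $h_j=2^{-j}$ and $\delta_j=c\,h_j^{2\nu+d(1+\kappa)}j^{-3}$. We apply (6), translation invariance and the Borel–Cantelli lemma. For almost every $M$ and all large $j$, they give
$$S_{h_j}(M+\delta_jE)\le h_j^{-d(1+\kappa)}j^3 .$$
For $h_j\le h\le2h_j$ we have $S_h\le S_{h_j}$ and $\eta(\ell)\asymp h^{2\nu}$. If $c$ is small, Lemma 5 gives $M+\delta_jE\in\mathcal I_D$. This proves both lower bounds.

*Upper bounds.* We first check that $\mathcal I_D$ shrinks to $M$. Let $(\psi_j,M_j)$ be twins for a sequence of steps tending to zero. By (1), after passing to a subsequence, $\psi_j$ converges locally uniformly on $(0,\infty)$ to some $\psi_\infty$. We may also assume that $M_j$ converges to a semidefinite $M_\infty$ of trace $d$. Then $\psi_\infty(|x|_{M_\infty})=\varphi(|x|_M)$ whenever $|x|_{M_\infty}>0$. Since $\varphi$ is injective, $|x|_M$ is constant on $\{|x|_{M_\infty}=1\}$. Hence $M_\infty=M$. In particular, $\mathcal I_D\subset\mathcal K$ for small $h$.

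Now let $(\psi,M')$ be a twin, and put $E=M'-M$ and $\delta=\|E\|$. By Lemma 4 there is a frame of size $T=1/h$. Its gap is $\tau=h^{2d}L^2$ for almost every $M$, and $\tau=0$ for rational $M$. Choose a pair with $|u^tEv|\ge cT^2\delta$, and set
$$x=h(v+u),\quad y=h(v-u),\quad\lambda_0=\frac{|x|_M}{|y|_M},\quad\lambda=\frac{|x|_{M'}}{|y|_{M'}} .$$
By (3), $|\lambda_0-1|\le C\tau$ and
$$(\lambda^2-\lambda_0^2)|y|_{M'}^2=x^tEx-\lambda_0^2\,y^tEy=4h^2u^tEv+O(\tau\delta).$$
Therefore $|\lambda-\lambda_0|\asymp\delta$.

Both $x$ and $y$ are grid points, and $|\lambda y|_{M'}=|x|_{M'}$. Thus $\Delta(y)=0$ and
$$\Delta(\lambda y)=\varphi(\lambda_0|y|_M)-\varphi(\lambda|y|_M).$$
The right side has modulus at least $c\delta$, because $\varphi'<0$. Lemma 6 gives
$$\delta\le Ch^{2\nu}(\delta+\tau)^\kappa .$$
For $\kappa=1$ and small $h$, this implies $\delta\le Ch^{2\nu}\tau$, which proves (i) and (ii). For $\kappa=1/2$, it implies $\delta\le C(h^{4\nu}+h^{2\nu}\tau^{1/2})$, which proves (iii). ∎

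## 5. Confidence Regions and Statistical Test of Isotropy

Suppose that $\varphi$ is strictly decreasing and that a twin $\psi$ is nonincreasing. Then $|n|_M<|m|_M$ implies $|n|_{M'}<|m|_{M'}$. By density of the rational vectors, this forces $M'=M$. Monotonicity therefore restores identifiability. We now determine how much accuracy it provides.

Let $d=D=2$ and fix $h$. The data are the values of the field on a square of $N$ grid nodes. The model class consists of all $(\psi,M')$ with $\psi\in\Phi_2$ nonincreasing, $\psi(0)\le v_0$ and $M'\in\mathcal K$, where $v_0$ is fixed. The constant mean is unknown.

The true profile is a Matérn profile ($b=1$) or a Gaussian profile ($b=2$), with $\varphi(0)\le v_0$. We use only (P) and the following standard properties of these profiles:

- $-\varphi'(r)\ge cr\,\mathrm e^{-Cr^b}$ for $r>0$;
- $|\varphi^{(i)}(r)|\le C\mathrm e^{-cr^b}$ for $r\ge\ell$ and $0\le i\le4$;
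- $|\varphi''(r)/\varphi'(r)|\le Cr$ for $r\ge\ell$, and $\varphi$ is smooth on $(0,\infty)$.

Define
$$\delta_N^\pm=\begin{cases}(\log N)^{-2/b},&M=I,\\(\log N)^{-4/b}(\log\log N)^{\pm2},&M\ne I.\end{cases}$$

**Theorem 5 (Optimal regions for monotone profiles).** *In this setting the following hold for $M=I$ and for almost every $M$.*

*(i) For large $N$ and every $M'$ with $\|M'-M\|\le c\delta_N^-$, there is a nonincreasing $\psi\in\Phi_2$ such that the laws of the data under $(\varphi,M)$ and $(\psi,M')$ are within $C/N$ in total variation. Moreover, $\psi(0)=\varphi(0)$, and $\psi-\varphi$ is smooth and compactly supported. In the almost-every case, $\psi-\varphi\to0$ in the Schwartz space.*

*(ii) There is a confidence region $\mathcal R_N$, not depending on $\varphi$ or $M$, with coverage at least $1-CN^{-1/10}$ uniformly over the model class. Under $(\varphi,M)$, its diameter is at most $C\delta_N^+$ with probability tending to one.*

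*Proof.* (i) Let $T=A(\log N)^{1/b}$, where $A$ is a large constant. We construct $e$ so that $\varphi+e$ is nonincreasing and reproduces the true covariances at all lags $|n|\le T$.

Suppose first that $M$ satisfies (4). Use the sum (5), restricted to $|n|\le T$. For these $n$, the ratio $\|M'-M\|/\varepsilon_n(M)$ is uniformly as small as we wish if $c$ is small. Hence
$$\varepsilon_n(M')\ge\varepsilon_n(M)-C\|M'-M\|\ge\varepsilon_n(M)/2 .$$
Since $|t_n|\le C\|M'-M\|\mathrm e^{-c|n|}$, it follows that $e\to0$ in the Schwartz space.

The $n$th ring contains $h|n|_M$ and has width at most $C/\rho_n$, so $|\varphi'|$ varies on it by a bounded factor. On that ring, therefore,
$$|e'|\le C|t_n|/g_n\le C\|M'-M\|\,\varepsilon_n(M)^{-1}|\varphi'|\le|\varphi'|.$$
Thus $\varphi+e$ is nonincreasing.

Suppose next that $M=I$. Let $\rho$ run over the distinct values of $h|n|$ with $0<|n|\le T$. Put $g_\rho=c_1T^{-2}\rho$ and
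$$e(r)=\sum_\rho\big(\varphi(\rho)-\varphi(r)\big)\,\beta\Big(\frac{r-\rho}{g_\rho}\Big).$$
The rings are disjoint because the numbers $|n|^2$ are integers. On each ring,
$$(\varphi+e)'=(1-\beta)\varphi'+g_\rho^{-1}\beta'\cdot(\varphi(\rho)-\varphi(r))\le0 .$$
Also $\varphi+e=\varphi(\rho)$ for $|r-\rho|\le g_\rho/2$. If $\|M'-I\|\le c_1T^{-2}/2$, this interval contains $h|n|_{M'}$ for every $n$ with $h|n|=\rho$. Lemma 2, with $B=Cg_\rho\mathrm e^{-c\rho}$, gives
$$\|e\|_\ell\le CT^{-1}\sum_\rho\rho\,\mathrm e^{-c\rho}\to0 .$$

In both cases Lemma 1 gives $\psi=\varphi+e+W-\lambda\sigma(\cdot/\ell)\in\Phi_2$ with $\lambda\to0$. On $(0,\ell]$ we have $e=0$, $W'\le0$, $\varphi'\le-cr$ and $|\sigma'(r/\ell)|\le Cr$. So $\psi$ is nonincreasing there too, for large $N$.

Let $\Sigma$ and $\Sigma'$ be the two covariance matrices of the data. Their entries agree at lags $|n|\le T$ and differ by at most $C\mathrm e^{-cT^b}$ at other lags. For large $A$, this gives $\|\Sigma'-\Sigma\|\le1/N$. By (P), the eigenvalues of $\Sigma$ are bounded below uniformly in $N$. The Kullback–Leibler divergence is thus $O(N^{-2})$, and Pinsker's inequality proves (i).

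(ii) For $0<|n|\le N^{1/20}$, let $\hat\gamma(n)$ be the average of $\frac12(X(s+hn)-X(s))^2$ over the available pairs of nodes. Its mean is $\gamma(n)=\psi(0)-\psi(h|n|_{M'})$. By (1), two such increments separated by $hj$ have covariance at most $C\min\{1,(|n|/|j|)^{1/2}\}$ in modulus, uniformly over the model class. Since the increments are Gaussian,
$$\operatorname{Var}\hat\gamma(n)\le\frac CN\sum_{|j|\le C\sqrt N}\min\Big(1,\frac{|n|}{|j|}\Big)\le C|n|N^{-1/2}.$$
By Chebyshev's inequality and a union bound, all errors $|\hat\gamma(n)-\gamma(n)|$ are at most $N^{-1/8}$, outside an event of probability $CN^{-1/10}$. Define
$$\mathcal R_N=\big\{M''\in\mathcal K:\ |n|_{M''}>|m|_{M''}\text{ whenever }\hat\gamma(n)-\hat\gamma(m)>2N^{-1/8}\big\}.\tag{7}$$
Outside the exceptional event, monotonicity implies that $\mathcal R_N$ contains the true matrix.

Under $(\varphi,M)$, take a frame of size $T=a_0(\log N)^{1/b}$ with $a_0$ small. By Lemma 4(a) or (c), we can take its gap to be $\tau\asymp\delta_N^+$. For large $N$, each of its pairs satisfies
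$$\gamma(v+u)-\gamma(v-u)\ge cT\tau\,\mathrm e^{-CT^b}>4N^{-1/8}.$$
Outside the exceptional event, every $M''\in\mathcal R_N$ thus has $u^tM''v>0$ for all pairs of the frame. Choosing the pair adapted to $E=M''-M$ gives $0<CT^2\tau-cT^2\|E\|$. Hence $\|E\|\le C\tau$. ∎

By (i), any region with uniform coverage $p>1/2$ has diameter at least $c\delta_N^-$ with probability at least $2p-1-o(1)$. So (7) is optimal up to constants at isotropy, and up to iterated logarithms at almost every $M$.

Part (i) also shows that no isotropy test has uniformly nontrivial power against monotone alternatives with $|R-1|=c(\log N)^{-2/b}$. A test of asymptotic level zero over the model class is obtained by rejecting when $I\notin\mathcal R_N$. The region (7) is cut out by linear inequalities in $M''$. It uses only the order of the variogram values, as in non-metric scaling (Shepard, 1966).

## 6. Application to Standard Covariance Models

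The following models are scale mixtures of Gaussian covariances. They therefore belong to $\Phi_3$ and satisfy (P) for $D=2$ and $D=3$.

**Matérn model.** Here $\varphi(r)\propto(r/\xi)^\nu K_\nu(r/\xi)$, and Theorems 2, 4 and 5 apply. Consider planar grids and $\nu=2$, the value used in the simulations of Petrakis and Hristopulos (2012). For almost every $M$, and up to logarithms, $\mathcal I_3$ has diameter $h^8$, while the diameter of $\mathcal I_2$ lies between $h^7$ and $h^6$. The ambiguity is thus small on fine grids, although it never vanishes. A sufficiently fine infinite grid identifies isotropy within $\Phi_3$, whereas no grid does so within $\Phi_2$.

**Gaussian model.** Here $\varphi(r)\propto\exp(-r^2/\xi^2)$. By Theorem 2, this field has infinitely differentiable twins at every grid step. The rates in Theorem 5 are $(\log N)^{-1}$ at isotropy and, up to iterated logarithms, $(\log N)^{-2}$ at almost every anisotropy.

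**Cauchy model.** Here $\varphi(r)\propto(1+r^2/\xi^2)^{-\alpha/2}$, and Theorem 3 applies. For almost every $M$, the set $\mathcal I_3$ has positive measure exactly when $\alpha>4$ on planar grids, and exactly when $\alpha>6$ on cubic grids. In this sense, slowly decaying correlations help to identify the anisotropy.

## 7. Discussion and Conclusions

For the planar Matérn and Gaussian models, the anisotropy is not a function of the law of the gridded data once the profile is left free. Confidence regions of width $N^{-1/2}$ computed from such data must therefore rely on further assumptions, or refer to a grid-dependent substitute for the anisotropy. Differentiability and short-range correlations are not sufficient assumptions. Monotonicity gives identification, but only logarithmic accuracy.

These results do not affect the level of existing lattice tests of isotropy. They show that such tests cannot be consistent against all geometrically anisotropic alternatives. The obstruction comes from the sampling design: if the lags of a design are dense, the law of the data determines the covariance by continuity.

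Two questions remain open for the unrestricted planar class $\Phi_2$. The critical decay exponent lies between $2$ and $3$, by Theorems 2 and 3. For $\nu\ge1$, the resolution exponent lies between $2\nu+2$ and $2\nu+3$. Our construction adds the costs of the rings without using cancellation, and we expect the smaller values to be correct. We also have not determined whether the null set in Theorem 3(i) is always a single point.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By rescaling we may take $\ell=1$. Let $\chi\ge0$ be smooth, radially nonincreasing and supported in the ball of radius $1/2$. Normalize $\omega=\chi*\chi$ so that $\omega(0)=1$. Then $\omega$ is radially nonincreasing and vanishes for $|x|\ge1$. Also $\tilde\omega\ge0$ everywhere, and $\tilde\omega\ge c_0>0$ for $|k|\le1$.

Let $a_0,a_1,\dots$ be the successive terms in (2), and set
$$W(x)=c_0^{-1}\sum_{j\ge0}a_j\,\omega(2^jx),\qquad\lambda=W(0)=\|e\|_1/c_0 .$$
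Then $\tilde W(k)=c_0^{-1}\sum_ja_j2^{-jD}\tilde\omega(2^{-j}k)\ge|\tilde e(k)|$. Indeed, the term $j=0$ suffices for $|k|\le1$, and the term $j$ suffices for $2^{j-1}\le|k|\le2^j$. So $e+W$ is positive definite.

It remains to remove the added variance $\lambda$. We use a function familiar from linear programming bounds for sphere packings (see Cohn and Elkies, 2003). Choose $k_0^2>-\nabla^2\omega(0)$ and put
$$\sigma=\frac{k_0^2\,\omega+\nabla^2\omega}{k_0^2+\nabla^2\omega(0)} .$$
Then $\sigma(0)=1$, and $\sigma$ vanishes for $|x|\ge1$. Its transform is a positive multiple of $(k_0^2-|k|^2)\tilde\omega(k)$, so $\tilde\sigma\le C\,\mathbf 1_{|k|\le k_0}$. If $a$ is small, it follows that $f-\lambda\tilde\sigma\ge0$. Hence $(\varphi-\lambda\sigma)+(e+W)\in\Phi_D$, and $w=W-\lambda\sigma$ vanishes where required.

Finally, for every $q$ the sum $\sum_j2^{qj}a_j$ is bounded by a Schwartz seminorm of $e$. This proves the last two assertions. ∎

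*Proof of Lemma 2.* The support of $e$ in $\mathbb R^D$ has volume at most $Cg\rho^{D-1}$. On it, $|e|\le B$ and $|\nabla^2\nabla^2e|\le CBg^{-4}$. The Fourier transform of a radial function is its integral against $\Omega_D(|k||x|)$, up to a constant. Applying this to both functions gives
$$|\tilde e(k)|\le CBg\rho^{D-1}\min\{1,(|k|\rho)^{-\kappa}\}\,\min\{1,(g|k|)^{-4}\}.$$
Since $0<D-\kappa<4$, the sum over $j\ge1$ in (2) is at most
$$CBg\rho^{D-1-\kappa}g^{-(D-\kappa)}=CB(\rho/g)^\kappa .$$
The first term of (2) is at most $CBg\rho^{D-1}\ell^{-D}$. The factor $g\rho^{D-1}\ell^{-D}$ is at most $1$ for $D=2$, and at most $\rho/\ell\le\rho/g$ for $D=3$. ∎

## Appendix B: Proof of Lemma 3

We may assume $\varepsilon\le|n|^{-2}$, since otherwise the bound is trivial. If $\varepsilon_n(M')<\varepsilon$, there is $m\ne\pm n$ with $|m|\le C|n|$ and
$$|(m-n)^tM'(m+n)|\le C\varepsilon|n|^2 .$$
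By the gradient bound following (3), this event has probability at most $C\varepsilon|n|^2/(\delta|m-n||m+n|)$. One of $|m\pm n|$ is at least $|n|$. Summing over $m$ therefore gives
$$\mathbb P(\varepsilon_n(M')<\varepsilon)\le\frac{C\varepsilon|n|}{\delta}\sum_{0<|u|\le C|n|}\frac1{|u|}\le\frac{C\varepsilon|n|^d}{\delta}.$$
In particular, all $\varepsilon_n$ are positive almost everywhere. Since $\sum_n|n|^{-d}\log^{-2}(2+|n|)<\infty$, the Borel–Cantelli lemma gives (4). ∎

## Appendix C: Proof of Lemma 4

*Step 1: Directions, and part (c).* Call a pair of nonzero real vectors $M$-orthogonal if $u^tMv=0$. Suppose that $u^tEv=0$ for all such pairs. Then $Eu$ is parallel to $Mu$ for every $u$, so $E$ is a multiple of $M$. This is impossible for a traceless $E\ne0$.

We may change the sign of $u$, and the unit sphere of traceless matrices is compact. So there are finitely many open sets $U_i\subset\mathbb R^d\times\mathbb R^d$ with the following properties. Each is a small neighborhood of an $M$-orthogonal pair. For every traceless $E$, the inequality $u^tEv\le-c\|E\|$ holds throughout some $U_i$.

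If $M$ is rational, each $U_i$ contains a rational $M$-orthogonal pair. Integer multiples of these pairs give frames with gap $0$.

For $d=2$ and $M=I$, take $j=\lfloor T\rfloor$, $u=(j,\pm1)$ and $v=(1,\pm(1-j))$, together with the images of these two pairs under $(x_1,x_2)\mapsto(x_1-x_2,x_1+x_2)$. The inner products equal $1$ or $2$. The values of $u^tEv$ are $\mp E_{12}j^2$ and $\pm2E_{11}j^2$, up to $O(j\|E\|)$. This proves (c).

*Step 2: Reduction to a measure estimate.* For $p=(u,v)$, let $V_p$ be the matrix $uv^t+vu^t$ divided by its norm, and let $Y_p(M)=\operatorname{tr}(V_pM)$. Near a linearly independent pair, the map from the directions of $u$ and $v$ to $V_p$ is an immersion. This is seen by differentiating in a basis beginning with $u,v$. Hence a sufficiently small product of balls $U$ about such a pair has two properties:

- some coordinate of $u$, and some coordinate of $v$, is bounded away from zero on $U$;
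- the angle $\vartheta$ between $V_p$ and $V_{p'}$ satisfies $c(\angle(u,u')+\angle(v,v'))\le\vartheta\le\pi/4$ for $p,p'\in U$.

Suppose that $U$ contains an $M_0$-orthogonal pair, where $M_0$ is positive definite. Let $B$ be a small ball about $M_0$ in the space of all symmetric matrices. Let $\mathcal P$ be the set of pairs of primitive integer vectors in $TU$, put $H=T^d$, and define
$$Z_t(M)=t^{-1}\#\{p\in\mathcal P:\ t\le Y_p(M)\le2t\}.$$
With $\Gamma=T^{-1/4}$, we shall prove for large $T$ and $0<\tau\le\Gamma$ that
$$\operatorname{vol}\{M\in B:Z_\tau(M)=0\}\le C\Big(\frac1{\tau H^2}+\Gamma\Big).\tag{C-1}$$

Assume this for the moment, and let $T$ run through the powers of two. Take first $\tau=H^{-2}\log^2T$. By the Borel–Cantelli lemma, almost every $M\in B$ has $Z_\tau>0$ for all large $T$. Take next $\tau=KH^{-2}$. By Fatou's lemma, the set where $Z_\tau=0$ for all large $T$ has measure at most $C/K$. So almost every $M\in B$ has, for some $K$, $Z_\tau>0$ infinitely often.

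It suffices to consider countably many sets $U$ and $B$. Thus, for almost every $M$, both conclusions hold in every neighborhood of every $M$-orthogonal pair. Rescaling $M$ changes only the constants, so this is also true for almost every $M\in\mathcal M$. Applying it to the sets $U_i$ proves (a) and (b). In (a), a general $T$ is replaced by the nearest power of two.

*Step 3: The coarse count.* The function $p\mapsto Y_p(M)$ has a nonzero gradient on its zero set. Hence, uniformly for $M\in B$, the set $\{p\in U:\Gamma\le Y_p(M)\le2\Gamma\}$ contains at least $c\Gamma^{1-2d}$ disjoint cubes of side $c\Gamma$. After dilation by $T$, each is a product of two cubes in $\mathbb R^d$ of side $s=cT^{3/4}$.

Such a cube contains at least $(s-1)^d$ integer points. The number of non-primitive ones is at most
$$\sum_{q\le CT,\ q\text{ prime}}(s/q+1)^d\le\tfrac12s^d+O(s^{d-1}\log T+T).$$
It follows that $Z_\Gamma\ge cH^2$ on $B$.

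*Step 4: Nearly parallel vectors.* We count distinct primitive vectors $u,u'$ in the first factor of $TU$ with angle at most $\vartheta$. We may assume $|u_1|,|u_1'|\asymp T$. Fix these two coordinates and let $q$ be their greatest common divisor.

The minors $u_ju_1'-u_j'u_1$, for $j\ge2$, are multiples of $q$ of size at most $Q=C\vartheta T^2$. They are not all zero, so $q\le Q$. Each minor therefore takes at most $3Q/q$ values. Each value arises from at most $Cq$ choices of $(u_j,u_j')$. The count is thus at most $CT^2Q^{d-1}\le CH^2\vartheta$.

Equal vectors contribute at most $CH$, and the same bounds hold for $v,v'$. Consequently,
$$\#\{(p,p')\in\mathcal P^2:\ \angle(V_p,V_{p'})\le\vartheta\}\le C(H^2+H^4\vartheta^2).\tag{C-2}$$

*Step 5: The second moment.* Give $M$ the standard Gaussian law on symmetric matrices. Then $(Y_p,Y_{p'})$ is standard bivariate normal with correlation $\cos\vartheta$. Put
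$$G=\tau^{-1}\mathbf 1_{[\tau,2\tau]}-\Gamma^{-1}\mathbf 1_{[\Gamma,2\Gamma]},$$
so that $Z_\tau-Z_\Gamma=\sum_pG(Y_p)$. We have $\int G=0$, $\int|G|\le2$ and $\int G^2\le4/\tau$.

The bivariate density is at most $C/\vartheta$. On $[0,2\Gamma]^2$ it differs from its value at the origin by at most $C\Gamma^2\vartheta^{-3}$. Together with the Cauchy–Schwarz inequality, this gives
$$|\mathbb E\,G(Y_p)G(Y_{p'})|\le C\min(\tau^{-1},\ \vartheta^{-1},\ \Gamma^2\vartheta^{-3}).$$
By (C-2), the terms with $\vartheta\le1/H$ contribute at most $CH^2/\tau$. The remaining terms, grouped into dyadic ranges of $\vartheta$, contribute at most $CH^4\sum_\vartheta\min(\vartheta,\Gamma^2/\vartheta)\le CH^4\Gamma$. Hence
$$\mathbb E(Z_\tau-Z_\Gamma)^2\le C(H^2/\tau+H^4\Gamma).$$
The Gaussian density is bounded below on $B$. Step 3 and Chebyshev's inequality now give (C-1). ∎

## Appendix D: Proof of Lemma 6

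Let $F$ and $F'$ be the measures representing $\varphi$ and $\psi$ in Theorem 1. Fix an integer $q>\nu$. The variance of the $q$th difference of the field, with step $h$ along the first axis, depends only on the lattice covariances. Therefore
$$\int P\big(hk\sqrt{M'_{11}}\big)\,F'(dk)=\int P\big(hk\sqrt{M_{11}}\big)\,F(dk).$$
Here $P(t)=\mathbb E\,(2\sin(t\zeta_1/2))^{2q}$, with $\zeta$ uniform on the unit sphere of $\mathbb R^D$.

The function $P$ is continuous, is positive for $t>0$, and has a positive limit at infinity. Also $P(t)\le C\min(1,t^{2q})$. The bound on $f$ shows that the right side is at most $Ch^{2\nu}$. Hence
$$F(k>1/h)+F'(k>1/h)\le Ch^{2\nu}.$$

Split both integral representations at $k=1/h$, and write $\Delta=\Delta_{\rm lo}+\Delta_{\rm hi}$ accordingly. By (1), $\Delta_{\rm hi}$ satisfies the asserted inequality. The decay of $\Omega_D$ also gives
$$|\Delta_{\rm hi}(x)|\le Ch^{2\nu}\min\{1,(h/|x|)^\kappa\}.\tag{D-1}$$

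The function $\Delta_{\rm lo}$ is the Fourier transform of a finite signed measure on $\mathbb R^d$. This measure is supported in $[-\sqrt3/h,\sqrt3/h]^d$, because both matrices have trace at most $3$. Choose a Schwartz function $\Theta$ such that $\int\Theta(z)\mathrm e^{-ik\cdot z}dz$ equals $1$ on $[-2,2]^d$ and is supported in $(-\pi,\pi)^d$. Poisson summation and the identity $\Delta(hn)=0$ give
$$\Delta_{\rm lo}(x)=\sum_n\Delta_{\rm lo}(hn)\,\Theta(x/h-n)=-\sum_n\Delta_{\rm hi}(hn)\,\Theta(x/h-n).$$
On any fixed annulus away from the origin, (D-1) and the rapid decay of $\Theta$ yield $|\Delta_{\rm lo}|\le Ch^{2\nu+\kappa}$ and $|\nabla\Delta_{\rm lo}|\le Ch^{2\nu+\kappa-1}$. Thus
$$|\Delta_{\rm lo}(\lambda y)-\Delta_{\rm lo}(y)|\le Ch^{2\nu+\kappa}\min(1,|\lambda-1|/h)\le Ch^{2\nu}|\lambda-1|^\kappa .\qquad∎$$
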